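\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Da}{\Delta_\alpha}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Small localized controls for the LANS-$\alpha$ model]{Approximate controllability of the three-dimensional periodic LANS-$\alpha$ model by arbitrarily small localized forces at small viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

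\begin{abstract}
The Lagrangian averaged Navier-Stokes-$\alpha$ model is considered on the three-dimensional torus, with $\alpha>0$ fixed. It is proved that the fluid can be driven from rest arbitrarily close, in any H\"older norm of exponent less than one, to any smooth solenoidal field of zero mean, by a force which is supported in a prescribed open set and is arbitrarily small in a prescribed spatial Sobolev norm. The control time is large, and one force works for all sufficiently small viscosities, including zero. Consequently, for the box-constrained optimal control problem with final observation and no tracking term, the optimal value tends to zero for long horizons and vanishing viscosity, provided the box allows small forces on some open set.
\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the cost of controlling the Lagrangian averaged Navier-Stokes-$\alpha$ model when the viscosity is small. The model, called LANS-$\alpha$ or viscous Camassa-Holm system, was proposed in \cite{chen} as a closure for turbulent flows. Its momentum $\Da u$, where $\Da=I-\alpha\Delta$, is carried by the filtered velocity $u$. On the torus $\Omega=(\mathbb R/2\pi\mathbb Z)^3$ it reads
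\begin{equation}\label{lans}
\left\{\begin{aligned}
&\Da u_t-\nu\Da\Delta u+(u\cdot\nabla)\Da u-\alpha(\nabla u)^*\Delta u+\nabla p=v &&\text{in }Q,\\
&\dv u=0&&\text{in }Q,\\
&u(0)=u_0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
where $Q=\Omega\times(0,T)$, $p$ is the pressure, $\nu$ the viscosity and $v$ a body force. The filter width $\sqrt\alpha>0$ is fixed throughout. For $\nu>0$ the problem is globally well posed \cite{FHT}. For $\nu=0$ only the local theory of smooth solutions will be used.

Villamizar-Roa and Ortega-Torres \cite{VO} took $v$ as a control subject to pointwise bounds $v_a\le v\le v_b$, in a bounded domain; see also \cite{MOV}. Their functional consists of a tracking term and of
\begin{equation}\label{J}
J(u,v)=\frac{\gamma_2}2\|u(T)-u_T\|^2+\frac{\gamma_3}2\int_0^T\|v(t)\|^2dt,
\end{equation}
where $\|\cdot\|$ is the $L^2$-norm. They proved that optimal controls exist and derived an optimality system. This does not tell whether an admissible control can bring the flow anywhere near $u_T$. The bounds may be very tight, and they may force $v$ to vanish outside a small set. The question is most interesting in the turbulent regime for which the model was designed. Indeed, J.-L. Lions \cite{Lions} put forward the idea that a system should become cheaper to control as it becomes more unstable.

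We prove that for \eqref{lans} the cost of approximate controllability vanishes in the inviscid limit. Let $\omega$ be any nonempty open set, let $u_T$ be smooth, solenoidal and of zero mean, and fix $r\in\mathbb N$, $\beta\in(0,1)$ and $\delta>0$. Then there are $T>0$ and one force $v\in C_c^\infty(\omega\times(0,T))$ such that, for every sufficiently small $\nu\ge0$, the solution starting from rest satisfies
\[
\|v\|_{L^\infty(0,T;H^r)}+\|v\|_{L^2(0,T;H^r)}\le\delta,\qquad \|u(T)-u_T\|_{C^\beta}\le\delta .
\]
If $\nu$ is also positive, any initial velocity in $H^1$ of zero mean is allowed, after a waiting time which depends on it and on $\nu$. The result does not cover rigid walls, the case $\alpha=0$, or approximation in the energy space $H^1$.

Global controllability is known for the Euler equations \cite{Coron,Glass}, and for the Navier-Stokes equations with slip conditions \cite{CMS} and, recently, with no-slip walls \cite{HLZ}. Forcing by low modes is treated in \cite{AS}, and for second grade fluids in \cite{NR}. Local null controllability of the Leray-$\alpha$ model is proved in \cite{AFS}. These theorems do not provide a small force for a large target. Closest to our question is the work of Shnirelman \cite{Shn} on joining plane ideal flows by forces which are small in $L^2$ and act on the whole fluid. The difficulty in three dimensions can be seen by reversing time at $\nu=0$. To create a flow with a weak force amounts to braking it with a weak force. One must then keep a large three-dimensional inviscid flow smooth for a very long time.

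We avoid this by storing energy below the filter scale. A slow uniform current carries all the fluid through $\omega$, where the control gradually builds a steady shear of very short wavelength. This shear has small velocity and large energy. At larger scales it behaves as an unstable elastic medium. An exponentially small force in $\omega$ selects finitely many unstable waves in this medium. Their velocity stays small, but their Reynolds stress produces $u_T$.

Several known ideas enter the proof. The first stage combines Coron's return method \cite{Coron}, the compactness-uniqueness argument \cite{BLR,DO}, and motion along a path of steady states as in \cite{CT}. The elasticity of fine vortex structures goes back to Kelvin \cite{Kelvin}, their two-scale description to \cite{MPP} (see also \cite{Chev}), and the long-wave instability of a periodic shear to \cite{MS}. The transfer from high to low frequencies is of the kind used in \cite{BP,DLS}.

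Section 2 collects the notation and some estimates. In Section 3 we state the results. The shear is created in Section 4, and the elastic system which describes its perturbations is controlled in Section 5. In Section 6 we return to \eqref{lans} and finish the proofs.

\section{Preliminaries}
We write $(\nabla u)_{ij}=\partial_ju_i$, $(a\otimes b)_{ij}=a_ib_j$ and $(\dv F)_i=\sum_j\partial_jF_{ij}$. A star denotes transposition, and $\Omega$ carries the normalized measure. The operator $\Delta^{-1}$ annihilates constants, and $P=I-\nabla\Delta^{-1}\dv$ is the Leray projector, with symbol $P_\xi$. We denote by $H^r_\sigma$ the solenoidal fields in $H^r$, and by $H$ and $V$ the fields of zero mean in $H^0_\sigma$ and $H^1_\sigma$. Solutions of \eqref{lans} may have nonzero mean, which can always be removed by a time-dependent translation. Put
\begin{gather*}
\cL_um=(u\cdot\nabla)m+(\nabla u)^*m=\curl m\times u+\nabla(u\cdot m),\\
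\tau(L)=\alpha(L^2+LL^*-L^*L),\qquad K=\Da^{-1}P\dv .
\end{gather*}
For solenoidal $u$ the product rule gives
\begin{equation}\label{ident}
\cL_u\Da u=\Da\dv(u\otimes u)+\dv\tau(\nabla u)+\tfrac12\nabla(|u|^2+\alpha|\nabla u|^2).
\end{equation}
Hence the first equation of \eqref{lans} has the two equivalent forms
\begin{gather}
m_t+P\cL_um-\nu\Delta m=Pv,\qquad m=\Da u,\label{mom}\\
u_t+(u\cdot\nabla)u-\nu\Delta u=\nabla\Delta^{-1}\tr(\nabla u)^2-K\tau(\nabla u)+\Da^{-1}Pv.\label{acc}
\end{gather}
For $\nu=0$, $S>0$ and $e\in\mathbb R^3$, they are invariant under
\begin{equation}\label{scal}
(u,v)\mapsto\big(e+Su(St,x-te),\ S^2v(St,x-te)\big).
\end{equation}

\begin{lemma}\label{stab}
\textup{(i)} For smooth data and $\nu\ge0$, problem \eqref{lans} has a unique local smooth solution. It can be continued as long as $\nabla u$ stays bounded.

\textup{(ii)} Let $u\in C([0,T];H^5)$ solve \eqref{lans} with zero viscosity and force $v$. If $\nu+\|\tilde u_0-u(0)\|_{H^{11/4}}+\|\tilde v-v\|_{L^1(0,T;H^1)}$ is small, the solution $\tilde u$ with data $\nu,\tilde u_0,\tilde v$ exists on $[0,T]$. It tends to $u$ in $C([0,T];H^{11/4})$ as this quantity tends to zero.
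\end{lemma}
\begin{proof}
The operators $\nabla\Delta^{-1}$ and $K$ have order $-1$. For $s>5/2$, the quadratic terms on the right of \eqref{acc} are therefore locally Lipschitz in $H^s$ and bounded by $C\|\nabla u\|_{L^\infty}\|u\|_{H^s}$. Thus the energy method for the Euler equations \cite[Chapter 3]{MB} gives (i). For $y=\|\tilde u-u\|_{H^{11/4}}$ it gives
\[
y'\le C(\|u\|_{H^5}+y)y+C\nu\|u\|_{H^5}+C\|\tilde v-v\|_{H^1},
\]
and (ii) follows from Gronwall's lemma.
\end{proof}

From now on, coordinates and components refer to a direct orthonormal frame $e_1,e_2,e_3$ with rational entries, to be chosen in Section 6. Let $d$ be a common denominator of the entries. Vectors orthogonal to $e_3$ are called horizontal, and $\xi_h$ is the horizontal part of $\xi$. For $k\in d\mathbb N$ we define the shear
\[
B_k=\frac1k\sqrt{\frac2\alpha}\,\big(e_1\cos kx_3+e_2\sin kx_3\big).
\]

We need norms which do not grow with the frequency. Let $\cA$ be the Wiener algebra, with norm $\|h\|_\cA=\sum_{\xi\in\mathbb Z^3}|\hat h(\xi)|$. For a coset $\Gamma$ of $\mathbb Z ke_3$ in $\mathbb Z^3$, let $h_\Gamma$ be the part of $h$ with spectrum in $\Gamma$, and put
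\[
\|h\|_{\cA_k}=\sum_\Gamma\big(\|h_\Gamma\|^2+k^{-2}\|\nabla h_\Gamma\|^2\big)^{1/2}.
\]
We let $\cX$ stand for $\cA$ or $\cA_k$, and set $\|h\|_{\cX^1}=\|h\|_\cX+\|\nabla h\|_\cX$. The constants in the rest of this section are independent of $k$.

Since $\sum_{\xi\in\Gamma}(1+|\xi|^2/k^2)^{-1}\le C$, the Cauchy-Schwarz inequality gives $\|h_\Gamma\|_{\cA}\le C\|h_\Gamma\|_{\cA_k}$. The spectrum of $h_\Gamma g_{\Gamma'}$ lies in $\Gamma+\Gamma'$, so the product rule shows that $\|hg\|_\cX\le C\|h\|_\cX\|g\|_\cX$. Moreover, $H^3\hookrightarrow\cX\hookrightarrow\cA$, Fourier multipliers with bounded symbol are bounded on $\cX$, and
\begin{equation}\label{mod}
\|he^{ijkx_3}\|_{\cA_k}\le(1+|j|)\|h\|_\cA+k^{-1}\|\nabla h\|_\cA,\qquad j\in\mathbb Z .
\end{equation}
The flow of $B_k$ is $\id+tB_k$. Composition with it preserves the $L^2$-norm and maps functions with spectrum in $\Gamma$ to functions with spectrum in $\Gamma$. Therefore
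\begin{equation}\label{shear}
\|h\circ(\id+tB_k)\|_{\cA_k}\le C(1+|t|)\|h\|_{\cA_k},
\end{equation}
and the same holds in $\cA_k^1$ with the factor $(1+|t|)^2$.

For a diffeomorphism $\Xi=\id+\zeta$ and an operator $\mathcal T$, put $\mathcal T_\zeta h=(\mathcal T(h\circ\Xi^{-1}))\circ\Xi$ and $G=(I+\nabla\zeta)^{-1}$.

\begin{lemma}\label{conj}
There is $\rho_0>0$ with the following properties on the set $\|\nabla\zeta\|_\cX\le\rho_0$.

\textup{(i)} If $\mathcal T$ is $\nabla\Delta^{-1}$, $K$ or $\Da^{-1}P$, then $\mathcal T_\zeta:\cX\to\cX^1$ is an analytic function of $\nabla\zeta\in\cX$, bounded together with each of its derivatives.

\textup{(ii)} $\|f\circ\Xi\|_\cX\le C\|f\|_{H^5}$ and $\|f\circ\Xi-f\circ\tilde\Xi\|_\cX\le C\|f\|_{H^6}\|\zeta-\tilde\zeta\|_\cX$.
\end{lemma}
\begin{proof}
Let $\mathcal J=\det\nabla\Xi$. The function $\psi=(\Da^{-1})_\zeta h_0+(\Da^{-1}\dv)_\zeta h$ solves
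\begin{equation}\label{ell}
\mathcal J\psi-\alpha\dv(\mathcal JGG^*\nabla\psi)=\mathcal Jh_0+\dv(\mathcal JGh).
\end{equation}
Both $\Da^{-1}$ and $\Da^{-1}\dv$ map $\cX$ into $\cX^1$, so \eqref{ell} is solved in $\cX^1$ by a Neumann series. The same argument applies to $(\Delta^{-1}\dv)_\zeta$, with the normalization $\int\mathcal J\psi=0$. Then $P_\zeta=I-G^*\nabla(\Delta^{-1}\dv)_\zeta$ acts on $\cX$. The operators in (i) are sums of compositions of these.

For (ii), fix $\xi\in\mathbb Z^3$ and put $N=1+|\xi|$. Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ contains the frequencies of length at most $N$. Then $\|\xi\cdot\zeta''\|_\cX\le C$, so $e^{i\xi\cdot\zeta''}$ is bounded in $\cX$. The derivatives of order $j\ge1$ of $\xi\cdot\zeta'$ are bounded by $CN^j$, so $\|e^{i\xi\cdot(x+\zeta')}\|_{H^3}\le CN^3$. Summing the Fourier series of $f$ gives the first inequality. The second follows by applying the first to $\nabla f$ along the segment from $\zeta$ to $\tilde\zeta$.
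\end{proof}

If $U=u\circ\Xi$, the quadratic terms on the right of \eqref{acc}, composed with $\Xi$, are
\[
\mathcal F(\zeta,U)=(\nabla\Delta^{-1})_\zeta\tr(\nabla U\,G)^2-K_\zeta\tau(\nabla U\,G).
\]
By Lemma \ref{conj}, $\mathcal F$ is an analytic function of $(\zeta,U)\in\cX^1\times\cX^1$ with values in $\cX^1$, as long as $\|\nabla\zeta\|_\cX\le\rho_0$.

\section{A distributed control problem: Controllability by small forces}
We measure controls in the norm
\[
\|v\|_{(r)}=\|v\|_{L^\infty(0,T;H^r)}+\|v\|_{L^2(0,T;H^r)}.
\]

\begin{theorem}\label{main}
Let $\alpha>0$, let $\omega$ be a nonempty open subset of the torus $\Omega$, and let $u_T\in H$ be smooth. For all $r\in\mathbb N$, $\beta\in(0,1)$ and $\delta>0$, there exist $T,\nu_0,\delta_1>0$ and $v\in C_c^\infty(\omega\times(0,T))$ with $\|v\|_{(r)}\le\delta$ such that the following holds. If $0\le\nu\le\nu_0$ and $u_0$ is solenoidal with $\|u_0\|_{H^{11/4}}\le\delta_1$, then the solution of \eqref{lans} exists in $C([0,T];H^{11/4})$ and satisfies
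\begin{equation}\label{concl}
\|u(T)-u_T\|_{C^\beta}\le\delta,\qquad \|u(t)\|_{L^\infty}\le\delta\quad\text{for }0\le t\le T-\delta .
\end{equation}
For $u_0=0$ this solution is smooth.
\end{theorem}

For the optimal control problem we make the following hypotheses.
\begin{itemize}
\item[(H1)] The constants $\gamma_2,\gamma_3$ are positive, $u_0\in V$ and $u_T\in H$.
\item[(H2)] The admissible set is $\mathcal U_{ad}=\{v\in L^2(Q):v_{a,i}\le v_i\le v_{b,i},\ i=1,2,3\}$. For some $\delta_0>0$ and some nonempty open set $\omega$, the bounds satisfy $v_{a,i}\le-\delta_0\mathbf 1_\omega$ and $v_{b,i}\ge\delta_0\mathbf 1_\omega$ on $\Omega\times(0,\infty)$.
\end{itemize}
For $\nu>0$, let $J_*(\nu,T)$ be the infimum of \eqref{J} over $v\in\mathcal U_{ad}$, subject to \eqref{lans}.

\begin{corollary}\label{cor}
Under \textup{(H1)-(H2)},
\[
\lim_{\nu\to0}\ \limsup_{T\to\infty}J_*(\nu,T)=0 .
\]
If $u_0=0$, then $J_*(\nu,T)\to0$ as $(\nu,T)\to(0,\infty)$ in any manner.
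\end{corollary}

\begin{remark}
Both limits are needed. Let $u_0=0$, let $\tilde u$ be $u$ minus its mean, and put $E=\|\tilde u\|^2+\alpha\|\nabla u\|^2$. The energy identity gives $\frac12E'+\nu E\le\|v\|E^{1/2}$, whence $\|\tilde u(T)\|^2\le\min\{T,1/\nu\}\|v\|^2_{L^2(Q)}$. So for $u_T\ne0$ the optimal value stays away from zero while $\min\{T,1/\nu\}$ is bounded.
\end{remark}

\begin{remark}
The final state that we construct retains a large energy at scales far below $\sqrt\alpha$. The final observation in \eqref{J} does not detect it, whereas the $H^2$ tracking term of \cite{VO} would. The proof gives no rates for $T$ and $\nu_0$.
\end{remark}

\section{Storing energy below the filter scale}
Fix an integer $r\ge6$, an open ball $\omega_0$ with $\overline{\omega_0}\subset\omega$, and a smooth function $\chi_0$ which is positive in $\omega_0$ and zero elsewhere. In this section $\nu=0$. A \emph{control} is a piecewise continuous function of time with values in $H^r$, supported in a compact subset of $\omega$.

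For a diffeomorphism $\Phi$, put $\Phi^\sharp m=(\nabla\Phi)^*(m\circ\Phi)$, and let $\Phi_\sharp$ be the inverse operator. Both preserve gradients. If $\Phi$ is the flow of $u$, then $\partial_t(\Phi^\sharp m)=\Phi^\sharp(m_t+\cL_um)$. Define
\[
\mathcal V(\Phi,\eta)=(\Da^{-1}P\Phi_\sharp\eta)\circ\Phi .
\]
This is a smooth map into $H^{r+1}$ of the diffeomorphism $\Phi\in H^{r+1}$ and of $\eta\in H^r$. Indeed, as in \cite{EM}, it is obtained by inverting the isomorphism $H^{r+1}\to H^{r-1}$ on the left of \eqref{ell} and its analogue for $\Delta$, and their coefficients are smooth functions of $\nabla\Phi\in H^r$. Suppose that $g\in C([0,T];H^r)$ and
\begin{equation}\label{ode}
\Phi_t=\mathcal V(\Phi,\eta),\qquad \eta_t=g,\qquad \Phi(0)=\id .
\end{equation}
Then $u=\Da^{-1}P\Phi_\sharp\eta$ belongs to $C([0,T];H^{r+2})$, has flow $\Phi$, and solves \eqref{mom} with $v=\Phi_\sharp g$.

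If a smooth flow $\bar\Phi$ carries every point into $\omega_0$ at some time in $[0,T]$, we set
\begin{equation}\label{right}
(\mathcal Rh)(t)=\frac{\chi_0\circ\bar\Phi(t)}{\int_0^T\chi_0\circ\bar\Phi(s)\,ds}\,h .
\end{equation}
Then $\int_0^T\mathcal Rh\,dt=h$, and $(\mathcal Rh)(t)$ is supported in $\bar\Phi(t)^{-1}(\overline{\omega_0})$.

\begin{lemma}\label{start}
There is a control which steers $u=0$ exactly to the constant field $e_1$.
\end{lemma}
\begin{proof}
The fields $\Da^{-1}P\psi$ with $\psi\in C_c^\infty(\omega_0)$ span $\mathbb R^3$ at every point $x$. Otherwise, for some $b\ne0$, the field $\Da^{-1}P(b\delta_x)\in L^2$ would vanish in $\omega_0$. Away from $x$ it is annihilated by $\Delta\Da$, hence analytic. So it would vanish almost everywhere, although its mean is not zero.

The orbits of the group generated by the flows of these fields are therefore open, and $\Omega$ is a single orbit. Thus a neighborhood of any point can be carried into $\omega_0$, and the motion can then be retraced. We concatenate finitely many such loops, as in \cite[Section 3]{HLZ}. This gives $\psi\in C_c^\infty(\omega_0\times(0,1))$ such that the flow $\bar\Phi$ of $\bar u=\Da^{-1}P\psi$ carries every point through $\omega_0$.

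Let $g=\mathcal Re_1$ and $\eta(t)=\int_0^tg$. For small $s>0$, the solution of $\Phi_t=\bar u\circ\Phi+s\mathcal V(\Phi,\eta)$, $\Phi(0)=\id$, exists on $[0,1]$ and is close to $\bar\Phi$. It is the flow of $u=\Da^{-1}P(\psi+s\Phi_\sharp\eta)$, which solves \eqref{mom} with the control
\[
v=\psi_t+\cL_u\psi+s\Phi_\sharp g .
\]
Now $\Phi(1)_\sharp e_1$ is the gradient of the first component of $\Phi(1)^{-1}$, and so it equals $e_1$ plus the gradient of a periodic function. Hence $u(0)=0$ and $u(1)=se_1$. We conclude by \eqref{scal}.
\end{proof}

\begin{proposition}\label{path}
Let $u^s=(1-s)u^0+su^1$, $0\le s\le1$, be real analytic steady solutions of \eqref{mom} with $\nu=0$ and $v=0$. Assume that every forward trajectory of every $u^s$ meets $\omega_0$. Then for each $\delta>0$ there is a control with $\|v\|_{(r)}\le\delta$ which steers $u^0$ exactly to $u^1$, and whose state satisfies $\|u(t)\|_{L^\infty}\le\max_s\|u^s\|_{L^\infty}+\delta$.
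\end{proposition}
\begin{proof}
Put $m^s=\Da u^s$. Fix $s_0$, write $\bar u=u^{s_0}$ and $\bar m=m^{s_0}$, and let $\bar\Phi$ be the flow of $\bar u$. By compactness, \eqref{right} is defined for all large $T$. Consider the $g\in C([0,T];H^r)$ such that $g(t)$ is supported in $\bar\Phi(t)^{-1}(\overline{\omega_0})$. For small $g$ and for $s,s'$ near $s_0$, solve \eqref{ode} with $\eta(0)=m^s$. Then $\Phi_\sharp g$ is a control. The map
\[
\Psi(g,s,s')=P\big(\eta(T)-\Phi(T)^\sharp m^{s'}\big)=P\Phi(T)^\sharp\big(\Da u(T)-m^{s'}\big)\in H^r_\sigma
\]
is of class $C^1$ by the first expression. By the second, it vanishes exactly when $u(T)=u^{s'}$. Let $D$ be its derivative in $g$ at $(0,s_0,s_0)$.

\emph{Step one. The range of $D$ is closed and has finite codimension.}
Let $z\circ\bar\Phi(T)$ be the variation of $\Phi(T)$ in the direction $g$. The variation of $\Phi(T)^\sharp\bar m$ is $\bar\Phi(T)^\sharp\cL_z\bar m$, so
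\[
Dg=P\int_0^Tg\,dt-P\bar\Phi(T)^\sharp(\curl\bar m\times z).
\]
The map $g\mapsto z$ is bounded into $H^{r+1}$. Thus $D\mathcal R$ is a compact perturbation of the identity of $H^r_\sigma$.

\emph{Step two. $D$ is surjective for large $T$.}
By the second expression for $\Psi$, we have $Dg=P\bar\Phi(T)^\sharp m(T)$, where $m$ solves the linearized equation
\begin{gather*}
m_t=\mathcal Bm+P\bar\Phi_\sharp g,\qquad m(0)=0,\\
\mathcal Bm=-P\big(\curl m\times\bar u+\curl\bar m\times\Da^{-1}m\big).
\end{gather*}
The operator $\mathcal B$ is a bounded perturbation of the generator of the group $P\bar\Phi(t)_\sharp$ on $H^r_\sigma$, and $P\bar\Phi(T)^\sharp$ is invertible on this space. The annihilator of the set of all $m(T)$ is
\[
N_T=\{\varphi\in H^{-r}_\sigma:\ e^{t\mathcal B^*}\varphi=0\text{ in }\omega_0\text{ for }0\le t\le T\}.
\]
These spaces decrease with $T$ and are finite dimensional by Step one. For large $T$ they therefore coincide with one space, which is invariant under $e^{t\mathcal B^*}$. If it is not zero, its complexification contains an eigenvector $\varphi$ of $\mathcal B^*$. Thus $\varphi=0$ in $\omega_0$ and, for some $\lambda\in\mathbb C$,
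\[
(\bar u\cdot\nabla)\varphi-(\varphi\cdot\nabla)\bar u-\Da^{-1}P(\varphi\times\curl\bar m)=\lambda\varphi .
\]
Apply $\Delta\Da$, and note that $\Delta P$ is a differential operator. We obtain a square differential system with analytic coefficients and scalar principal part $-\alpha(\bar u\cdot\nabla)\Delta^2$.

By Holmgren's theorem, every exterior normal $\xi$ to the support of a distribution solution is characteristic (see \cite[Section 8.6]{Hor}; the theorem holds equally for square systems). Here this means $\bar u\cdot\xi=0$. By Bony's theorem \cite{Bony}, a closed set is invariant under the flow of a Lipschitz field which is orthogonal to all its exterior normals. So the support of $\varphi$ is invariant under $\bar\Phi$. Since every trajectory meets $\omega_0$, the support is empty, a contradiction.

\emph{Step three. Motion along the path.}
For large $T$ the operator $D$ has a bounded right inverse $\mathcal R'$, because it is surjective and $D\mathcal R$ is Fredholm. The implicit function theorem gives a $C^1$ map $h(s,s')$, defined near $(s_0,s_0)$, with $\Psi(\mathcal R'h,s,s')=0$. By uniqueness $h(s,s)=0$. Hence $u^s$ is steered to $u^{s'}$ in time $T$ by a control bounded in $H^r$ by $C|s-s'|$. The state is uniformly close to $u^s$ when $|s-s'|$ is small.

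Cover $[0,1]$ by finitely many such neighborhoods, and pass from $u^{j/N}$ to $u^{(j+1)/N}$ for $j=0,\dots,N-1$. Each step takes a bounded time and a control of size $O(1/N)$. Therefore $\|v\|_{(r)}=O(N^{-1/2})$.
\end{proof}

\section{Releasing the energy: The effective system}
For a matrix $G$ near $I$ with rows $g_1,g_2,n$, let $b_i$ be the orthogonal projection of $g_i$ onto $n^\perp$, and put
\begin{equation}\label{R}
R(G)=\sum_{i=1}^2\Big(\frac{b_i\otimes b_i}{|n|^2}-\frac{|b_i|^2\,n\otimes n}{|n|^4}\Big).
\end{equation}
We shall see in Section 6 that, as $k\to\infty$, the perturbations of $B_k$ are governed by
\begin{equation}\label{eff}
\left\{\begin{aligned}
&\Da\bar u_t+P\cL_{\bar u}\Da\bar u+P\dv R(\nabla Y)=Pf,\qquad\dv\bar u=0,\\
&Y_t+(\bar u\cdot\nabla)Y=0 .
\end{aligned}\right.
\end{equation}
We take $t\le0$ and $f\in C_c^\infty(\omega_0\times(-\infty,0))$, with $(\bar u,Y)=(0,\id)$ before the force acts. The new term adds $-KR(\nabla Y)$ to \eqref{acc} and loses no derivative. So Lemma \ref{stab}(i) holds for \eqref{eff}, with the same proof, while $\nabla Y$ stays near $I$. The flow of $\bar u$ is $\Xi=Y^{-1}=\id+\zeta$, and
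\begin{equation}\label{efflag}
\zeta_{tt}=\mathcal F(\zeta,\zeta_t)-K_\zeta\big(R(G)-R(I)\big)+(\Da^{-1}P)_\zeta(f\circ\Xi).
\end{equation}
We expand $R((I+Z)^{-1})=R(I)+R_1(Z)+R_2(Z)+O(|Z|^3)$, with $R_j$ homogeneous of degree $j$, and put
\[
\sigma_*=\sqrt{3/\alpha},\qquad c=\tfrac34\sigma_*,\qquad
[z]=\sup_{t\le0}e^{-ct}\big(\|z(t)\|_{\cA^1}+\|z_t(t)\|_{\cA^1}\big).
\]

\subsection{The linearized system}
The linear part of \eqref{efflag} is
\begin{equation}\label{lin}
z_{tt}+\cM z=\Da^{-1}Pf,\qquad \cM z=KR_1(\nabla z).
\end{equation}
The operator $\cM=P\cM$ is a Fourier multiplier with bounded symbol. Let $z$ be solenoidal. To first order, $n=e_3-\nabla z_3$ and $b_i=e_i-\nabla_hz_i+(\partial_iz_3)e_3$. So, for $i,j\le2$,
\[
(R_1)_{ij}=2\delta_{ij}\partial_3z_3-\partial_iz_j-\partial_jz_i,\qquad (R_1)_{i3}=3\partial_iz_3,\qquad (R_1)_{33}=-6\partial_3z_3 ,
\]
and
\[
\dv R_1=6\nabla\partial_3z_3-\Delta_hz+(4\Delta_hz_3-12\partial_3^2z_3)e_3 .
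\]
Thus the symbol of $\cM$ is symmetric on $\xi^\perp$, and it vanishes there if $\xi_h=0$. Its eigenvalue on $\xi\times e_3$ is $|\xi_h|^2/(1+\alpha|\xi|^2)$. Its eigenvalue on $P_\xi e_3$ is
\begin{equation}\label{mu}
\mu(\xi)=\frac{|\xi_h|^2(13\xi_3^2-3|\xi_h|^2)}{|\xi|^2(1+\alpha|\xi|^2)}\in\mathcal I:=[-\sigma_*^2,13/\alpha],\qquad\mu(0)=0 .
\end{equation}
Since $P\cM$ and $\cM P$ have the same nonzero spectrum, the spectrum of $\cM$ on $\cA$ and on $\cA^1$ lies in $\mathcal I$. The first order system associated with \eqref{lin} then has a bounded generator with spectrum in the half-plane $\operatorname{Re}\le\sigma_*$. As $2c>\sigma_*$, the solution of $y_{tt}+\cM y=F$ given by Duhamel's formula from $-\infty$ satisfies
\begin{equation}\label{duh}
\|y(t)\|_{\mathcal Y}+\|y_t(t)\|_{\mathcal Y}\le Ce^{2ct}\sup_{s\le t}e^{-2cs}\|F(s)\|_{\mathcal Y},\qquad \mathcal Y=\cA\text{ or }\cA^1 .
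\end{equation}

A force supported in $\omega_0$ excites infinitely many modes. Its dependence on time can be used to isolate one growth rate.

\begin{lemma}\label{filter}
Let $c<\sigma<\sigma_*$. There are $h_j\in C_c^\infty((-\infty,0);\mathbb C)$ with $\sup_te^{-ct}|h_j(t)|\to0$ and the following property. For $\mu\in\mathcal I$, let $y_{j,\mu}$ solve $y''+\mu y=h_j$ and vanish near $-\infty$. In the norm $\sup_{t\le0}e^{-ct}(|y|+|y'|)$, the functions $y_{j,\mu}$ are bounded uniformly in $j$ and $\mu$. In the same norm they converge to $e^{\sigma t}$ if $\mu=-\sigma^2$, and to $0$ otherwise.
\end{lemma}
\begin{proof}
Take $c<c_1<c_2<\sigma$. The union of the disc $|z|\le e^{c_2}$ and the segment $[e^{c_2},e^{\sigma_*}]$ is compact and has connected complement. For large $j$, the continuous function $\max\{0,1-j|z-e^\sigma|\}$ vanishes on the disc. By Mergelyan's theorem it is within $1/j$, on this compact set, of a polynomial $q_j(z)=\sum_lq_{jl}z^l$. Cauchy's inequalities give $|q_{jl}|\le j^{-1}e^{-c_2l}$.

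Write $\tilde h(a)=\int e^{-as}h(s)\,ds$. Choose $h_0\in C_c^\infty(-1,0)$ with $\tilde h_0(\sigma)=2\sigma$, and set $h_j(t)=\sum_lq_{jl}h_0(t+l)$. Then
\[
|h_j(t)|\le Cj^{-1}e^{c_2t},\qquad \tilde h_j(a)=\tilde h_0(a)q_j(e^a).
\]
For $\mu\ge-c_1^2$, the fundamental solution and its derivative are bounded by $Ce^{c_1t}$ for $t\ge0$. So $|y_{j,\mu}|+|y_{j,\mu}'|\le Cj^{-1}e^{c_2t}$. For $\mu=-a^2$ with $c_1\le a\le\sigma_*$,
\[
y_{j,\mu}(t)=\frac{\tilde h_j(a)}{2a}e^{at}-\frac1{2a}\int_{-\infty}^0e^{-a|t-s|}h_j(s)\,ds .
\]
The integral and its derivative are $O(j^{-1}e^{ct})$. The coefficient of $e^{at}$ is uniformly bounded, and it tends to $1$ if $a=\sigma$ and to $0$ otherwise.
\end{proof}

Consider the horizontal unit vectors
\[
\kappa_1=e_1,\quad\kappa_2=e_2,\quad\kappa_3=\tfrac15(3e_1+4e_2),\quad\kappa_4=\tfrac15(4e_1-3e_2).
\]
For real smooth functions $A_1,\dots,A_4$ and $\lambda\in5d\mathbb N$, define
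\[
z^\lambda(t,x)=\frac{e^{\sigma_*t}}\lambda\sum_{l=1}^4A_l(x)\sin(\lambda\kappa_l\cdot x)\,e_3 .
\]
Note that $[z^\lambda]\le C\sum_l\|A_l\|_{\cA^1}$, uniformly in $\lambda$.

\begin{lemma}\label{seed}
Given $\theta>0$, the following holds for all large $\lambda\in5d\mathbb N$. For every $\delta'>0$ there is a real $f\in C_c^\infty(\omega_0\times(-\infty,0))$, with $\|f(t)\|_{H^r}\le\delta'e^{ct}$, such that the solution $z$ of \eqref{lin} vanishing near $-\infty$ satisfies $[z-z^\lambda]\le\theta$.
\end{lemma}
\begin{proof}
We may truncate the Fourier series of the $A_l$, use linearity, and take real parts. So it suffices to approximate
\[
z^\lambda=\lambda^{-1}e^{\sigma_*t}e^{i(\lambda\kappa+\xi^0)\cdot x}e_3,
\]
where $\kappa$ is one of the $\pm\kappa_l$ and $\xi^0\in\mathbb Z^3$. For fixed $\xi_3$, formula \eqref{mu} gives
\[
\alpha\mu(\xi)=-3+(19\xi_3^2+3/\alpha)|\xi_h|^{-2}+O(|\xi_h|^{-4}),
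\]
and $\mu$, being rational in $|\xi_h|^2$, is strictly monotone for large $|\xi_h|$. Hence $\mu(\lambda\kappa+\xi^0)=-\sigma_\lambda^2$, with $\sigma_\lambda<\sigma_*$ and $\sigma_\lambda\to\sigma_*$. Put
\[
\Lambda_\lambda=\{\xi\in\mathbb Z^3:\mu(\lambda\kappa+\xi)=-\sigma_\lambda^2\}.
\]
Suppose that $\xi\in\Lambda_\lambda$ for infinitely many $\lambda$. The expansion gives $\xi_3^2=(\xi^0_3)^2$. Monotonicity then gives $|\lambda\kappa+\xi_h|=|\lambda\kappa+\xi^0_h|$ for infinitely many $\lambda$. Therefore $|\xi|=|\xi^0|$.

Finitely many exponentials are linearly independent on $\omega_0$. So there is $\chi\in C_c^\infty(\omega_0)$ with $\hat\chi(\xi^0)=1$ and $\hat\chi(\xi)=0$ at the other lattice points with $|\xi|=|\xi^0|$. Take $h_j$ from Lemma \ref{filter} with $\sigma=\sigma_\lambda$, and let
\[
f=\lambda^{-1}h_j(t)\,\Da\big(\chi e^{i\lambda\kappa\cdot x}e_3\big).
\]
Fix $\lambda$ and let $j\to\infty$. Then $\sup_te^{-ct}\|f(t)\|_{H^r}\to0$. By dominated convergence, $z$ tends in the norm $[\,\cdot\,]$ to
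\[
\lambda^{-1}e^{\sigma_\lambda t}\sum_{\xi\in\Lambda_\lambda}\hat\chi(\xi)\,e^{i(\lambda\kappa+\xi)\cdot x}P_{\lambda\kappa+\xi}e_3 .
\]
Now let $\lambda\to\infty$. The term with $\xi=\xi^0$ differs from $z^\lambda$ by $o(1)$. Each other term has norm at most $C(1+|\xi|)|\hat\chi(\xi)|$ and is absent for large $\lambda$. Hence their sum tends to zero.
\end{proof}

\subsection{The quadratic response}
\begin{proposition}\label{fire}
Let $0<\beta<1$, and let $w$ be a real solenoidal trigonometric polynomial whose frequencies satisfy $\xi_h\ne0$ and $\xi_3\ne0$. There is $C$ such that, for all small $\eps>0$ and all $\delta'>0$, one can find $f\in C_c^\infty(\omega_0\times(-\infty,0))$ with $\|f(t)\|_{H^r}\le\delta'e^{ct}$ for which \eqref{eff} has a smooth solution up to $t=0$ and
\[
[\zeta]\le C\eps,\qquad\|\eps^{-2}\bar u(0)-w\|_{C^\beta}\le C\eps^{1-\beta}.
\]
\end{proposition}
\begin{proof}
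\emph{Step one. The stress of the waves.}
The first variation of $K_\zeta h$ at $\zeta=0$ is $(\zeta\cdot\nabla)Kh-K(\zeta\cdot\nabla)h$. So the part of \eqref{efflag} which is quadratic in $(\zeta,\zeta_t)$ is
\begin{align*}
\mathcal Q(\zeta)={}&\nabla\Delta^{-1}\tr(\nabla\zeta_t)^2-K\big(\tau(\nabla\zeta_t)+R_2(\nabla\zeta)\big)\\
&-(\zeta\cdot\nabla)KR_1(\nabla\zeta)+K(\zeta\cdot\nabla)R_1(\nabla\zeta).
\end{align*}
We evaluate it at $z^\lambda$, with errors measured in $\cA$. The second line is $O(\lambda^{-1}e^{2\sigma_*t})$, because $z^\lambda$ is vertical and $\partial_3$ does not act on the fast phases. Furthermore,
\[
\nabla z^\lambda=e^{\sigma_*t}\big(e_3\otimes a+O(\lambda^{-1})\big),\qquad a=\sum_lA_l\cos(\lambda\kappa_l\cdot x)\kappa_l .
\]
Since $a$ is horizontal, $(e_3\otimes a)^2=0$ and
\[
\sigma_*^2\,\tau(e_3\otimes a)=3|a|^2e_3\otimes e_3-3a\otimes a .
\]
For $G=(I+e_3\otimes a)^{-1}$ the rows are $e_1$, $e_2$ and $n=e_3-a$. The projection of $e_3$ onto $n^\perp$ is $b=a+O(|a|^2)$, and \eqref{R} becomes
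\[
R(G)=|n|^{-2}\big(I-b\otimes b-(3-|b|^2)|n|^{-2}n\otimes n\big).
\]
Its quadratic part is $R_2(e_3\otimes a)=-4a\otimes a+|a|^2(7e_3\otimes e_3-I)$. Finally, $K$ has order $-1$, so the terms which contain a phase $\lambda(\pm\kappa_l\pm\kappa_{l'})\cdot x\not\equiv0$ contribute $O(\lambda^{-1})$. We conclude that
\begin{gather}
\mathcal Q(z^\lambda)=-e^{2\sigma_*t}\big(K\Sigma+O(\lambda^{-1})\big)\quad\text{in }\cA,\label{Q}\\
\Sigma=\frac12\sum_lA_l^2\,\big(-7\kappa_l\otimes\kappa_l+10\,e_3\otimes e_3-I\big).\nonumber
\end{gather}

\emph{Step two. Choice of the amplitudes.}
The matrices
\[
E_1=\kappa_1\otimes\kappa_1-\kappa_2\otimes\kappa_2,\qquad E_2=\kappa_3\otimes\kappa_3-\kappa_4\otimes\kappa_4
\]
form a basis of the symmetric trace-free horizontal matrices. If $\xi_h\ne0$, then $E_1\xi$ and $E_2\xi$ span the horizontal plane. If $\xi_3\ne0$, then $P_\xi$ maps this plane onto $\xi^\perp$. So there are real trigonometric polynomials $\varrho_1,\varrho_2$ with
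\[
7\sigma_*K(\varrho_1E_1+\varrho_2E_2)=(4\sigma_*^2+\cM)w .
\]
Take $A_{1,2}=(M\pm\varrho_1)^{1/2}$ and $A_{3,4}=(M\pm\varrho_2)^{1/2}$, with a large constant $M$. Then $\Sigma+\frac72(\varrho_1E_1+\varrho_2E_2)$ is constant. Hence $y^0=e^{2\sigma_*t}w/(2\sigma_*)$ satisfies
\begin{equation}\label{y0}
y^0_{tt}+\cM y^0=-e^{2\sigma_*t}K\Sigma,\qquad y_t^0(0)=w .
\end{equation}

\emph{Step three. The nonlinear estimate.}
We may assume $\delta'\le\eps$. Apply Lemma \ref{seed} with $\theta=\eps^2$ and with $\lambda$ so large that $\lambda^{\beta-1}\le\eps^2$. This gives a force $f_1$ and its linear response $z$. Take $f=\eps f_1$ and write $\zeta=\eps z+y$. By Lemma \ref{conj}, with $N=\|\zeta\|_{\cA^1}+\|\zeta_t\|_{\cA^1}$,
\[
y_{tt}+\cM y=\mathcal Q(\zeta)+O\big(N^3+\|f\|_{H^6}N\big)\quad\text{in }\cA^1 ,
\]
and $\mathcal Q$ is a bounded quadratic map into $\cA^1$. The constants do not depend on $\lambda$ or $f$.

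We use a continuity argument of the type in \cite{GS}. As long as $\|y\|_{\cA^1}+\|y_t\|_{\cA^1}\le\eps e^{ct}$, the right-hand side is $O(\eps^2e^{2ct})$, and \eqref{duh} gives
\begin{equation}\label{y}
\|y\|_{\cA^1}+\|y_t\|_{\cA^1}\le C\eps^2e^{2ct}.
\end{equation}
For small $\eps$ the solution therefore exists up to $t=0$, estimate \eqref{y} holds throughout, and $[\zeta]\le C\eps$.

It follows that $[\zeta-\eps z^\lambda]\le C\eps^2$, so the right-hand side equals $\eps^2\mathcal Q(z^\lambda)+O(\eps^3e^{2ct})$. By \eqref{Q}, \eqref{y0} and \eqref{duh} we obtain $y_t(0)=\eps^2w+O(\eps^3)$ in $\cA$. Now
\[
\eps^{-2}\bar u(0)=\big(\eps^{-1}z_t(0)+\eps^{-2}y_t(0)\big)\circ Y(0),
\]
and $Y(0)-\id=O(\eps)$ in $C^1$. The first term is $O(\eps^{-1}(\lambda^{\beta-1}+\eps^2))=O(\eps)$ in $C^\beta$. The second differs from $w$ by $O(\eps)$ in $L^\infty$ and, by \eqref{y}, by $O(1)$ in $C^1$. Interpolation finishes the proof.
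\end{proof}

\section{Return to the LANS-$\alpha$ model}
\subsection{Justification of the effective system}
\begin{proposition}\label{just}
Let $f$ and $\bar u$ be given by Proposition \ref{fire}, with $\eps$ sufficiently small, and let $f=0$ for $t\le t_0$. For large $k\in d\mathbb N$, the solution $u_k$ of \eqref{mom} with $\nu=0$, $v=f$ and $u_k(t_0)=B_k$ is smooth on $[t_0,0]$. As $k\to\infty$, its gradient stays bounded and $u_k\to\bar u$ uniformly on $\Omega\times[t_0,0]$.
\end{proposition}
\begin{proof}
Here the symbol $O$ may depend on $f$ and $t_0$, but the constants $C$ do not.

\emph{Step one. An approximate solution.}
A \emph{profile} is a smooth function $Z(t,x,\vartheta)$ which is $2\pi$-periodic in $\vartheta$. We write $\langle Z\rangle$ for its mean in $\vartheta$, and $Z^{(k)}(t,x)=Z(t,x,kY_3(t,x))$. Let $n,b_1,b_2$ be as in \eqref{R} with $G=\nabla Y$. The gradient of $Z^{(k)}$ is obtained by applying $\nabla+kn\partial_\vartheta$ to the profile. The operator $\partial_t+\bar u\cdot\nabla$ acts at fixed $\vartheta$, since it annihilates $Y_3$. Put
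\begin{gather*}
W=\sqrt{2/\alpha}\,|n|^{-2}(b_1\cos\vartheta+b_2\sin\vartheta),\\
u^a=\bar u+k^{-2}\curl\big(|n|^{-2}n\times W_\vartheta\big)^{(k)}=\bar u+k^{-1}W^{(k)}+k^{-2}W_1^{(k)} ,
\end{gather*}
where $W_1$ is a profile of zero mean. The field $u^a$ is solenoidal and $u^a(t_0)=B_k$. The leading term of $\Da u^a$ is $kM^{(k)}$, with $M=\alpha|n|^2W$. Since $W\cdot n=0$,
\begin{gather*}
\Da u^a_t+\cL_{u^a}\Da u^a=(kF_0+F_1+k^{-1}F_2)^{(k)},\\
F_0=(\partial_t+\cL_{\bar u})M+(W_\vartheta\cdot M)\,n ,
\end{gather*}
where $F_1$ is a profile and $F_2$ is a polynomial in $1/k$ whose coefficients are profiles.

The operator $\partial_t+\cL_{\bar u}$ annihilates $\nabla Y_1$, $\nabla Y_2$ and $n$, and $b_i-\nabla Y_i$ is a multiple of $n$. Also $W_\vartheta\cdot M=\frac\alpha2|n|^2\partial_\vartheta|W|^2$. So $F_0=n\,\partial_\vartheta p_0$ with $\langle p_0\rangle=0$, and $kF_0^{(k)}=\nabla(p_0^{(k)})-(\nabla p_0)^{(k)}$.

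We next compute $\langle F_1\rangle$. The terms linear in $u^a-\bar u$ have zero mean. For the quadratic terms we use \eqref{ident}, which remains valid for the commuting derivations $\partial_j+kn_j\partial_\vartheta$. Since
\[
\langle\tau(W_\vartheta\otimes n)\rangle=\alpha\big\langle|n|^2W_\vartheta\otimes W_\vartheta-|W_\vartheta|^2n\otimes n\big\rangle=R(\nabla Y),
\]
equation \eqref{eff} shows that $\langle F_1\rangle-f$ is a gradient. There remains the profile $Z=F_1-\langle F_1\rangle-\nabla p_0$, which has zero mean. With $Z_1=|n|^{-2}\partial_\vartheta^{-1}Z\otimes n$ we have $kZ^{(k)}=\dv(Z_1^{(k)})-(\dv Z_1)^{(k)}$. Hence $u^a$ solves the inviscid model with the force
\begin{equation}\label{res}
f+k^{-1}\big(Z_0^{(k)}+\dv Z_1^{(k)}\big),
\end{equation}
where $Z_0$ is of the same type as $F_2$.

\emph{Step two. The displacement relative to the shear.}
Put $D_k=\partial_t+B_k\cdot\nabla$. Given a velocity $u$ with flow $X$ starting at $t_0$, let
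\[
\Xi=\id+\zeta=X\circ(\id-(t-t_0)B_k),\qquad U=u\circ\Xi .
\]
Then $D_k\Xi=U$. For $\nu=0$ and $v=f$, equation \eqref{acc} becomes
\begin{equation}\label{glm}
D_k\zeta=U-B_k,\qquad D_kU=\mathcal F(\zeta,U)+(\Da^{-1}P)_\zeta(f\circ\Xi).
\end{equation}
We use the superscript $a$ for the quantities attached to $u^a$, and write $\bar\zeta$ for the displacement in Proposition \ref{fire}. Along a trajectory $x(t)$ of $u^a$, with $\vartheta=kY_3(t,x(t))$, we have
\[
\dot x=\bar u+k^{-1}W+k^{-2}W_1,\qquad\dot\vartheta=k^{-1}n\cdot W_1 .
\]
This system depends smoothly on $1/k$. It follows that $\zeta^a$, $U^a$, $L^a=(\nabla u^a)\circ\Xi^a$ and $Z_j^{(k)}\circ\Xi^a$ are smooth functions of $(t,x,kx_3,1/k)$, periodic in the third argument. At $1/k=0$ the first two reduce to $\bar\zeta$ and $\bar\zeta_t$, which do not depend on that argument. So their gradients are functions of the same kind. By \eqref{mod}, all these functions are bounded in $\cA_k$.

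At $1/k=0$, the function $L^a$ reduces to $\nabla\bar u+W_\vartheta\otimes n$ evaluated at $(t,x+\bar\zeta,kx_3)$. Therefore
\[
L^a-\nabla B_k=\ell_0+\ell_1\cos kx_3+\ell_2\sin kx_3+O(1/k)\quad\text{in }\cA_k ,
\]
where the $\ell_j$ are analytic functions of $(\nabla\bar\zeta,\nabla\bar\zeta_t)$ which vanish at zero. Since $[\bar\zeta]\le C\eps$, inequality \eqref{mod} gives $\|L^a-\nabla B_k\|_{\cA_k}\le C\eps e^{ct}+O(1/k)$. For large $k$ this is at most $2C\eps e^{ct}$ on $[t_0,0]$.

Differentiating $D_k\Xi^a=U^a$, we find that $E=\nabla\zeta^a$ satisfies
\[
D_kE-(\nabla B_k)E+E\nabla B_k=(L^a-\nabla B_k)(I+E),\qquad E(t_0)=0 .
\]
We have $(\nabla B_k)^2=0$ and $D_k\nabla B_k=0$. The propagator of the left-hand side over a time $s\ge0$ thus consists of the composition in \eqref{shear} and the conjugation by $I+s\nabla B_k$. Its norm on $\cA_k$ is at most $C(1+s)^3$. As long as $\|E\|_{\cA_k}\le1$, we obtain
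\[
\|E(t)\|_{\cA_k}\le C\eps\int_{t_0}^t(1+t-s)^3e^{cs}\,ds\le C\eps .
\]
Consequently $\|\nabla\zeta^a\|_{\cA_k}\le\rho_0/2$ on $[t_0,0]$, provided $\eps$ is below a threshold independent of $f$ and $t_0$.

\emph{Step three. Comparison.}
By \eqref{res} and Lemma \ref{conj}, the pair $(\zeta^a,U^a)$ satisfies \eqref{glm} up to an error $O(1/k)$ in $\cA_k^1$. The pair $(\zeta,U)$ attached to $u_k$ satisfies \eqref{glm} exactly, with the same data at $t_0$. By Lemma \ref{conj}, the right-hand side of \eqref{glm} is Lipschitz in $\cA_k^1\times\cA_k^1$, uniformly in $k$, within distance $\rho_0/2$ of $(\zeta^a,U^a)$. By \eqref{shear} and Gronwall's lemma, the two pairs differ by $O(1/k)$ as long as $u_k$ is smooth. So $\nabla u_k$ stays bounded, and Lemma \ref{stab}(i) continues $u_k$ up to $t=0$. Finally, $u_k=U\circ\Xi^{-1}=\bar u+O(1/k)$ uniformly.
\end{proof}

\subsection{Proof of the main results}
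\begin{proof}[Proof of Theorem \ref{main}]
We may assume $r\ge6$. It is enough to obtain the estimates with a fixed multiple of $\delta$ in place of $\delta$. We first take $\nu=0$ and $u_0=0$.

\emph{Step one. The frame.}
Choose a trigonometric polynomial $w\in H$ with $\|w-u_T\|_{C^\beta}\le\delta$. Let $\mathcal O$ be the set of vectors $e\in\mathbb R^3$ such that every half-line in $\Omega$ with direction $e$ meets $\omega_0$. It is a cone, it is open by compactness, and it is dense by Kronecker's theorem. Rational frames are dense among direct orthonormal frames, by the Cayley transform. So we can choose the frame with $e_1\in\mathcal O$, and with $\xi_h\ne0$ and $\xi_3\ne0$ for all frequencies of $w$.

\emph{Step two. The last part of the trajectory.}
Apply Proposition \ref{fire} and put $S=\eps^{-2}$. We have $\|\bar u(t)\|_{L^\infty}\le C\eps e^{ct}$. So we can fix $\eps$, independently of $\delta'$, such that Proposition \ref{just} applies and
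\[
\|S\bar u(0)-w\|_{C^\beta}\le\delta,\qquad\|S\bar u(St)\|_{L^\infty}\le\delta\quad\text{for }t\le-\delta .
\]
Next choose $\delta'$ so small that $S^2f(St)$ has norm $\|\cdot\|_{(r)}$ at most $\delta$. This fixes $f$ and $t_0$. For $\rho>0$, by \eqref{scal},
\[
\rho e_1+Su_k(St,x-\rho te_1),\qquad t_0/S\le t\le0,
\]
is a solution with the force $S^2f(St,x-\rho te_1)$. It starts from $\rho e_1+SB_k$. For small $\rho$ the force is compactly supported in $\omega$. If $\rho\le\delta$ and $k$ is large, Proposition \ref{just} and interpolation show that the final value is within $4\delta$ of $u_T$ in $C^\beta$. The solution is then bounded by $3\delta$ for $t\le-\delta$.

\emph{Step three. The first part of the trajectory.}
Rescale the control of Lemma \ref{start} by \eqref{scal}, with the factor $\rho$. It then steers $0$ to $\rho e_1$, with $\|v\|_{(r)}=O(\rho^{3/2})$ and a state of size $O(\rho)$. Fix $\rho$ so small that both are at most $\delta$ and the conditions of Step two hold.

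The fields $u^s=\rho e_1+sSB_k$, $0\le s\le1$, are analytic steady solutions, because they are horizontal and depend only on $x_3$. Their trajectories are straight lines with velocity $\rho e_1+O(1/k)$. This velocity belongs to $\mathcal O$ for large $k$. Fix such a $k$, large enough for Step two and with $|SB_k|\le\delta$. Proposition \ref{path} steers $\rho e_1$ to $\rho e_1+SB_k$, with $\|v\|_{(r)}\le\delta$ and a state bounded by $3\delta$.

\emph{Step four. Viscosity.}
Joining the three pieces, we obtain a solution in $C([0,T];H^{r+2})$ of the inviscid model, starting from rest, with the required estimates. Cut off its force near $t=0$ and $t=T$, and mollify it in $(x,t)$. The new force belongs to $C_c^\infty(\omega\times(0,T))$, its norm $\|\cdot\|_{(r)}$ is not larger, and it is as close as we wish to the old one in $L^1(0,T;H^1)$. Since $H^{11/4}\hookrightarrow C^1$, Lemma \ref{stab} gives $\nu_0$, $\delta_1$ and \eqref{concl}, as well as smoothness for $u_0=0$.
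\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Approximate $u_T$ within $\delta$ in $L^2$ by a smooth element of $H$, and apply Theorem \ref{main} with $r=2$. For small $\delta$, the force $v$ and all its delays in time are admissible by (H2). If $u_0=0$, a suitable delay gives $J_*(\nu,T')\le C\delta^2$ for all $0<\nu\le\nu_0$ and $T'\ge T$.

For general $u_0\in V$, fix $0<\nu\le\nu_0$. The free solution tends to zero in $H^1$ by the energy identity, and it is bounded in $H^3$ for large times \cite{FHT}. By interpolation, its norm in $H^{11/4}$ is eventually at most $\delta_1$. Applying $v$ from any later time on gives $J_*(\nu,T')\le C\delta^2$ for all large $T'$.
\end{proof}

\end{document}
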